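# Universal Approximation under Minima Stability: A Classification of Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which functions a single hidden-layer network can approximate when it must be a stable minimum of (stochastic) gradient descent with a non-vanishing step size. Without this requirement, every continuous non-polynomial activation is universal. With it, ReLU networks are known to approximate smooth functions, but not all continuous ones. Here we treat a broad class of piecewise analytic activations and show that the answer is governed by one explicit exponent $q$. In input dimension at least two, the compactly supported continuous functions that have stable approximations are exactly the following: all of them if $q>1$ (sigmoid, softplus, GELU, SiLU, squared ReLU), those in a Barron-type variation space if $q=1$ (ReLU, leaky ReLU, SELU), and only the zero function if $q<1$ (tanh, arctan, ELU). In the first case, every step size below $2$ works. In the last case, not even a smooth bump can be approximated at any fixed step size, however wide the network. Thus sigmoid and tanh networks, which implement the same functions, lie at opposite extremes. Finally, we show that a second hidden layer restores universality for all the activations listed with $q\le1$.

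## 1 Introduction

Universal approximation is the usual first argument for using neural networks. One hidden layer suffices to approximate any continuous function on a compact set (Cybenko, 1989), and a continuous activation has this property exactly when it is not a polynomial (Leshno et al., 1993). From this point of view, all practical activations are alike. Yet the theorem ranges over all parameter values, whereas a training algorithm can settle only on some of them. In particular, a minimum is unstable for gradient descent (GD) and stochastic gradient descent (SGD) with step size $\eta$ if its sharpness, the top eigenvalue of the loss Hessian, exceeds $2/\eta$ (Wu et al., 2018). This constraint is active in practice (Cohen et al., 2021).

Mulayoff et al. (2021) and Nacson et al. (2023) translated the constraint into function space for shallow ReLU networks. They showed that a stable interpolating network $c+\sum_i a_i(v_i^\top x-b_i)_+$ with unit vectors $v_i$ obeys
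$$\sum_i |a_i|\,g(v_i,b_i)\le \frac1\eta-\frac12, \tag{1}$$
where the weight $g$ is determined by the data. Nacson et al. then posed the problem of finding the *effective* approximation power of networks, namely the class of limits of stable solutions. For ReLU, they proved that this class contains sufficiently smooth functions and misses the pyramid $(1-\|x\|_1)_+$. Their arguments rest on the homogeneity of ReLU. It has therefore remained unclear whether a bias toward smooth functions is a consequence of stability in general, or a feature of one activation.

In this paper we show that it is a borderline case. In Sec. 3 we attach to each activation an exponent $q$, which is read off its zeros and tails. When no tail decays to zero, the analogue of (1) is a bound of the form
$$\sum_i|\alpha_i|^{q}\le \frac C\eta \tag{2}$$
on the amplitudes $\alpha_i$ of the predictor's kinks, after $O(1/\eta)$ neurons are set aside (Thm. 1). ReLU has $q=1$.

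Our main result, in Sec. 4, is the counterpart of the theorem of Leshno et al. for stable networks (Thm. 2). It identifies the compactly supported functions that have stable approximations. If $q>1$, all of them do. If $q=1$, they form a variation space. If $q<1$, none does except zero. An additive constant can move an activation from one extreme to the other: $1+\tanh$ is in the first class and $\tanh$ is in the third.

Finally, in Sec. 5 we obtain depth separation results for activations with $q\le 1$, including tanh and ELU.

## 2 Background: Stable solutions of SGD

We consider networks of arbitrary finite width $k$,
$$f_\theta(x)=c+\sum_{i=1}^k a_i\,\sigma(z_i(x)),\qquad z_i(x)=w_i^\top x+b_i,\qquad x\in\mathbb R^d .$$
All parameters $\theta=(c,(a_i,w_i,b_i)_i)$ are trained on the loss $\mathcal L(\theta)=\frac1{2n}\sum_{j=1}^n(f_\theta(x_j)-y_j)^2$, where the inputs $x_j$ are distinct. SGD takes steps $-\eta\nabla\hat{\mathcal L}_t$, where $\hat{\mathcal L}_t$ is the loss on an independent, uniformly drawn batch. GD uses the full batch. We adopt the notion of stability used by Nacson et al. (2023).

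**Definition 1 (Stable solution).** A parameter $\theta^*$ is a *solution* if $\mathcal L(\theta^*)=0$ and $\sigma$ is smooth near every $z_i(x_j)$. It is *stable* for step size $\eta$ if the linearized iteration
$$\theta_{t+1}-\theta^*=\big(I-\eta\nabla^2\hat{\mathcal L}_t(\theta^*)\big)(\theta_t-\theta^*)$$
satisfies $\limsup_t\mathbb E\|\theta_t-\theta^*\|\le\varepsilon$ whenever $\|\theta_0-\theta^*\|\le\varepsilon$. A function is a stable solution if some such $\theta^*$ implements it.

At a solution we have $\nabla^2\mathcal L=\frac1n\Phi\Phi^\top$, where the columns of $\Phi$ are the gradients $\nabla_\theta f(x_j)$.

**Lemma 1.** *Let $\theta^*$ be a solution.*

1. *If it is stable, then $\lambda_{\max}(\nabla^2\mathcal L(\theta^*))\le2/\eta$.*
2. *If $\eta\|\nabla_\theta f(x_j)\|^2\le2$ for all $j$, then it is stable for every batch size.*

The first part is Lemma 1 of Mulayoff et al. (2021). The second holds because every batch Hessian then lies between $0$ and $(2/\eta)I$, so each linearized step is non-expansive. Our negative results use only the first part and our positive results use only the second. Hence they hold for all batch sizes. The output bias contributes a diagonal entry $1$ to the Hessian, so no solution is stable when $\eta>2$.

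Throughout, $K_R$ is the closed ball of radius $R$ about the origin. A *ridge function* is a function of $v^\top x$ for a single direction $v$.

## 3 The activation determines what the step size controls

**Definition 2 (Regular activation).** A continuous function $\sigma:\mathbb R\to\mathbb R$ is *regular* if it satisfies three conditions.

- Finitely many breakpoints divide $\mathbb R$ into closed intervals, and on each of them $\sigma$ agrees with a function that is real-analytic near that interval.
- It is convex or concave near $+\infty$, and likewise near $-\infty$.
- It is not compactly supported.

Let $Z$ be the boundary of the zero set of $\sigma$, which is finite. At $\tau\in Z$ there are two analytic *branches* $\sigma_\tau^\pm$, defined by $\sigma_\tau^\pm(y)=\sigma(\tau+y)$ for small $\pm y\ge0$. Writing $\operatorname{ord}$ for the order of vanishing at $0$, set
$$r(\tau)=\min\{\operatorname{ord}\sigma_\tau^+,\operatorname{ord}\sigma_\tau^-\},\qquad s(\tau)=\operatorname{ord}(\sigma_\tau^+-\sigma_\tau^-),\qquad q(\tau)=\frac{2r(\tau)}{s(\tau)+1}.$$
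Thus $r$ is the order of the zero, and $s\ge r$ is the order of the first derivative that jumps there. If no derivative jumps, then $s=\infty$ and $q(\tau)=0$. We say that $\sigma$ has a *vanishing tail* if it tends to zero at $+\infty$ or $-\infty$ without being eventually zero there.

**Definition 3 (Stability exponent).** If $\sigma$ has a vanishing tail, let $q(\sigma)=2$. Otherwise let $q(\sigma)=\max_{\tau\in Z}q(\tau)$, with value $0$ if $Z$ is empty. When $q(\sigma)=1$, let $s_*=\min\{s(\tau):q(\tau)=1\}$.

The following theorem describes stable solutions in function space (see App. A for the proof).

**Theorem 1 (Structure of stable solutions).** *Let $\sigma$ be regular with no vanishing tail, and let $R>0$. There are $\delta,C>0$, depending only on $\sigma,d,R$, with the following property. Suppose that every ball of radius $\delta$ in $K_{2R}$ contains at least a fraction $\gamma>0$ of the training inputs, and put $\Lambda=C/(\gamma\eta)$. Then every stable solution for step size $\eta$, of any width, can be written on $K_R$ as*
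$$f(x)=F(x)+h(x)+\sum_i\alpha_i\,\psi_i\big(\max\{v_i^\top x,t_i\}\big),\qquad \sum_i|\alpha_i|^{q(\tau_i)}\le\Lambda, \tag{3}$$
*where:*

1. *$F$ is a sum of at most $\Lambda$ continuous ridge functions.*
2. *$h$ is holomorphic and bounded by $\Lambda$ on the complex ball $\|x\|<2R$.*
3. *Each term of the finite sum is a kink associated with some $\tau_i\in Z$ with $s(\tau_i)<\infty$. Here $\|v_i\|=1$ and $|t_i|<R$. The profile $\psi_i$ is holomorphic and bounded by $1$ on the disc $|t|<2R$, and has a zero of order $s(\tau_i)$ at $t_i$.*

We call the inputs *$R$-dense* if they satisfy this hypothesis for some $\gamma>0$. A large sample from a density that is positive on $K_{2R}$ is $R$-dense with high probability, with $\gamma$ independent of $n$.

### 3.1 Interpretation of the exponent

The proof makes the following calculation precise. The derivative of the network with respect to $a_i$ is $\sigma(z_i)$. Stability therefore allows only $O(1/\eta)$ neurons with outputs of order one, and the rest must operate near a zero of $\sigma$.

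A neuron that stays within $\epsilon$ of a zero contributes about $\epsilon^{2r}+a^2\epsilon^{2r-2}$ to the squared gradient. It produces a kink of amplitude $\alpha\approx a\epsilon^s$. For a given $\alpha$, the best choice of $\epsilon$ gives a contribution of order $|\alpha|^q$. Spreading a unit amplitude over $k$ neurons thus costs $k^{1-q}$. Depending on $q$, widening the network lowers this cost, leaves it unchanged, or raises it.

In the tail of a sigmoid, a neuron behaves like $ae^{z}$. Its derivative with respect to $a$ is negligible, while its derivative with respect to the bias equals its amplitude. The cost is then $\alpha^2$, which motivates the value $q=2$.

### 3.2 Examples

| Activation | Relevant feature | $q$ |
|---|---|---|
| sigmoid, softplus, GELU, SiLU | vanishing tail | $2$ |
| $t_+^m$ with integer $m\ge2$ | $r=s=m$ | $2m/(m+1)$ |
| ReLU, leaky ReLU, ReLU6, SELU | $r=s=1$ | $1$ |
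| standard ELU, softsign | $r=1,\ s=2$ | $2/3$ |
| tanh, erf, arctan, hard tanh | $r=1,\ s=\infty$ | $0$ |

## 4 Stability splits activations into three classes

**Definition 4 (Stable approximability).** A function $f\in C(\mathbb R^d)$ is *stably approximable* if the following holds for every finite training set labeled by $f$ and every ball. There are a step size $\eta>0$ and a sequence of solutions, all stable for this $\eta$, that converges to $f$ uniformly on the ball.

For an integer $s\ge1$, the *variation space* $\mathcal V_s(K)$ consists of the functions on a ball $K$ of the form
$$f(x)=\int_{\mathbb S^{d-1}\times\mathbb R}(v^\top x-t)_+^s\,\mathrm d\nu(v,t), \tag{4}$$
where $\nu$ is a finite, compactly supported signed measure. For $s=1$ this is the Barron space of ReLU networks. Each $\mathcal V_s(K)$ contains all smooth functions and consists of Lipschitz functions (see App. B).

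**Theorem 2 (Classification).** *Let $\sigma$ be regular, let $d\ge2$, and let $f$ be continuous with compact support.*

1. *If $q(\sigma)>1$, then $f$ is stably approximable.*
2. *If $q(\sigma)=1$, then $f$ is stably approximable if and only if $f\in\mathcal V_{s_*}(K)$ for every ball $K$.*
3. *If $q(\sigma)<1$, then $f$ is stably approximable if and only if $f=0$.*

The zero function is a stable solution for small $\eta$ by Lemma 1. The rest of the theorem follows from two stronger propositions, proved in Apps. C and D. The first needs no assumption on the support of $f$ or on the dimension.

**Proposition 1.** *Let $\sigma$ be regular, let the inputs lie in $K_R$, and let $f\in C(K_R)$ fit the labels. Then $f$ is a uniform limit on $K_R$ of solutions that are stable for step size $\eta$, in each of the following cases.*

1. *$q(\sigma)>1$ and $0<\eta<2$.*
2. *$q(\sigma)=1$, $f\in\mathcal V_{s_*}(K_R)$, and $\eta$ is below a positive threshold that does not depend on the training set.*

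**Proposition 2.** *Let $\sigma$ be regular with $q(\sigma)\le1$, and let $d\ge2$. Let $f$ be continuous with support in $K_\rho$, put $R=4\rho$, and let the inputs be $R$-dense. Suppose that $f$ is a limit in $L^1(K_R)$ of solutions that are stable for a common step size. Then $f\in\mathcal V_{s_*}(K_\rho)$ if $q(\sigma)=1$, and $f=0$ if $q(\sigma)<1$.*

In particular, for $d\ge2$, **stable shallow networks with a regular activation are universal approximators if and only if $q(\sigma)>1$.** The range $\eta<2$ in Prop. 1 is the largest possible, apart from its endpoint. For GELU or sigmoid, a solution of nearly minimal sharpness can therefore behave arbitrarily between the training points, and no width-independent smoothness bound like (1) can hold. The solutions we construct also attract the actual, nonlinear GD iteration to nearby global minima (App. C.4).

For $q<1$ the obstruction is not a lack of smoothness, since it applies to every $C^\infty$ bump. The reason is that a bound on $\sum_i|\alpha_i|^q$ prevents the kinks from spreading into a continuum as the width grows. The limit retains a countable set of kinks, each extending along a whole hyperplane. A compactly supported function cannot have such kinks, and the terms $F+h$ that remain cannot be localized.

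When $q=0$ there are no kinks in (3), and $1/\eta$ takes over the role of the width. This gives a quantitative limitation (see App. E).

**Corollary 1.** *Let $\sigma$ be regular with $q(\sigma)=0$, let $d\ge2$, and fix $R$-dense inputs and an integer $\ell\ge1$. There is $c>0$, depending only on $\sigma,d,R,\gamma,\ell$, such that the following holds for all small $\eta$. Some function in the unit ball of $W^{\ell,2}(K_R)$ is at $L^2$ distance at least $c\,\eta^{\ell/(d-1)}$ from every stable solution, whatever its width and labels.*

## 5 A second hidden layer restores universality

Definitions 1 and 4 apply equally to fully connected networks with two hidden layers. For these we have the following (see App. F).

**Proposition 3.** *Suppose that $\sigma$ is regular and has a zero near which it is not a polynomial. Then every continuous function is stably approximable with two hidden layers.*

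The step size here may depend on the function and on the training set. The hypothesis holds for every activation with $q=1$, and also for tanh, erf, arctan, ELU and softsign. Together with Thm. 2, this gives a depth separation for all of them. For the last five, every nonzero compactly supported continuous function is a separating example. For $q>1$ there is no such separation, since one hidden layer is already universal.

## 6 Related work

The closest work is that of Nacson et al. (2023), which extends the univariate analysis of Mulayoff et al. (2021). For ReLU, our Thm. 1 reduces to a local, unweighted form of their bound (1). The two directions of Thm. 2(2) sharpen their pyramid example and their Sobolev approximation theorem into an equivalence on balls. We borrow their ideas of testing the Hessian against simple vectors and of restoring interpolation with a small correction network.

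Later work has mainly studied generalization of stable ReLU networks (Wu & Su, 2023; Qiao et al., 2024; Liang et al., 2025). Wen et al. (2023) showed that the flattest ReLU networks can memorize inputs in convex position. In contrast, Prop. 1(1) holds for all inputs and prescribes the function everywhere. Beyond ReLU, Ding et al. (2024) and Gatmiry et al. (2024) studied minimizers of the Hessian trace for particular smooth activations. To our knowledge, the effect of the activation on stable approximation has not been classified before.

Several of our tools are classical. LeCun et al. (1991) observed that features with nonzero mean create a large Hessian eigenvalue, and Dinh et al. (2017) emphasized that sharpness depends on the parametrization. Neuron splitting appears in Fukumizu & Amari (2000). Producing monomials by mollifying and differentiating an activation is due to Leshno et al. (1993). For annihilating ridge functions by directional derivatives, see Diaconis & Shahshahani (1984).

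Variation spaces are developed in Barron (1993), Bach (2017), Ongie et al. (2020) and Siegel & Xu (2023). The principle that kinks of shallow networks cannot be localized underlies the non-representability results of Ongie et al. (2020) and E & Wojtowytsch (2022).

## 7 Conclusion

Classical approximation theory separates polynomial activations from all others. Under minima stability, regular activations instead fall into three classes, determined by a single exponent. The ReLU picture, in which smooth functions are approximable and rough ones are not, occurs exactly at $q=1$.

Our results describe which minima are available to the optimizer, and do not say which one it selects from a random initialization. They concern a common step size for all parameters and unrestricted width. The networks in Prop. 1 can be very wide, so bounds that depend on the width remain possible when $q>1$. Periodic and compactly supported activations are not covered.

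## A Proof of Theorem 1

The constants $c,C>0$ depend only on $\sigma,d,R$. Fix $\epsilon_0>0$ so small that the points of $Z$ are more than $2\epsilon_0$ apart and the following holds for each $\tau\in Z$. Both branches are holomorphic near the disc $|y|\le2\epsilon_0$ and agree with $\sigma(\tau+y)$ for $0\le\pm y\le2\epsilon_0$. On this disc, a branch of finite order $m$ satisfies
$$|\sigma_\tau^\pm(y)|\ge c|y|^m,\qquad |(\sigma_\tau^\pm)'(y)|\ge c|y|^{m-1}. \tag{5}$$

### A.1 Sorting the neurons

We ignore neurons for which $\sigma(z)$ vanishes on all of $K_R$. For any other neuron, write $w=\|w\|v$ with $v$ a unit vector. Call the neuron *small* if $\epsilon:=\max_{K_R}|z-\tau|\le\epsilon_0$ for some $\tau\in Z$, and *large* otherwise.

For a small neuron put $u=z-\tau$. Let $m$ be the least order of a branch $\sigma^\pm_\tau$ such that $\pm u>0$ somewhere in $K_R$. This order is finite, because the neuron does not vanish on $K_R$.

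**Lemma 2.** *There is $\delta>0$ such that each neuron has a ball of radius $2\delta$ in $K_{2R}$ on which the following holds. If the neuron is large, then $|\sigma(z)|\ge c$. If it is small, then $|\sigma(z)|\ge c\epsilon^m$ and $|\sigma'(z)|\ge c\epsilon^{m-1}$. The functions bounded below have constant sign on that ball.*

*Proof.* Consider a small neuron, and suppose by symmetry that $m$ comes from $\sigma_\tau^+$. Write $u=\|w\|v^\top x+\beta$. Then $\epsilon=R\|w\|+|\beta|$ and $\beta>-R\|w\|$. On the ball of radius $R/4$ about $\frac74Rv$ we have
$$2\epsilon\ge u\ge\tfrac32R\|w\|+\beta\ge\epsilon/4 .$$
The bounds follow from (5).

Now consider a large neuron. Since $\sigma$ is eventually monotone at both ends and has no vanishing tail, $|\sigma|\ge c$ on the closed set
$$S=\{t:\sigma(t)\ne0,\ \operatorname{dist}(t,Z)\ge\epsilon_0/16\}.$$
It suffices to find a ball on which $z\in S$. Choose $T$ with $Z\subset[-T,T]$, set $W=4(2T+\epsilon_0)/R$, and take $x_0\in K_R$ with $\sigma(z(x_0))\neq0$.

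Suppose first that $\|w\|\ge W$. There is a sign such that $\sigma$ has no zero in $\pm(T,\infty)$ and $\pm z(x_0)\ge-T$. Indeed, if $|z(x_0)|>T$ we take the sign of $z(x_0)$, and otherwise we use that $\sigma$ is not compactly supported. On the ball of radius $R/4$ about $x_0\pm\frac R2v$ we get $\pm z\ge T+\epsilon_0$, so $z\in S$.

Suppose next that $\|w\|<W$. If $\operatorname{dist}(z(x_0),Z)\ge\epsilon_0/8$, put $x_1=x_0$. Otherwise $2R\|w\|>7\epsilon_0/8$, because the neuron is not small. We can then move $x_0$ by less than $R/2$ so that $z$ moves by $\epsilon_0/8$ away from the nearest point of $Z$. Call the new point $x_1$. In both cases $\sigma(z(x_1))\neq0$ and $\operatorname{dist}(z(x_1),Z)\ge\epsilon_0/8$. Hence $z\in S$ on the ball about $x_1$ of radius
$$2\delta:=\min\{R/4,\ \epsilon_0/(16W)\}.$$

In all cases the signs are constant by continuity. ∎

### A.2 Using the sharpness bound

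Fix finitely many balls of radius $\delta$ in $K_{2R}$ such that every ball of radius $2\delta$ in $K_{2R}$ contains one of them. Assign each neuron to one of these that lies in its ball from Lemma 2.

Let $J$ index the inputs in one fixed ball. By Lemma 1,
$$\Big\|\frac1{|J|}\sum_{j\in J}\nabla_\theta f(x_j)\Big\|^2=\frac{\|\Phi\mathbf 1_J\|^2}{|J|^2}\le\frac{n\lambda_{\max}}{|J|}\le\frac2{\gamma\eta}.$$
The coordinates of $\nabla_\theta f$ include $\sigma(z_i)$ and $a_i\sigma'(z_i)$. For neurons assigned to this ball, the lower bounds of Lemma 2 pass to the averages, because the signs are constant. Summing over the fixed balls gives
$$\#\{\text{large neurons}\}+\sum_{i\text{ small}}\big(\epsilon_i^{2m_i}+a_i^2\epsilon_i^{2m_i-2}\big)\le\frac C{\gamma\eta}. \tag{6}$$

### A.3 The decomposition

Consider a small neuron. If $u$ does not change sign on $K_R$, then $\sigma(z)=\sigma_\tau^\pm(u)$ there. Otherwise $m=r(\tau)$ and
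$$\sigma(z)=\sigma_\tau^-(u)+(\sigma_\tau^+-\sigma_\tau^-)(u_+). \tag{7}$$
In either case, split the analytic term into its Taylor polynomial of degree $2m-2$ in $u$ and a remainder. On the complex ball $\|x\|<2R$ we have $|u|\le2\epsilon$, so the remainder is at most $C\epsilon^{2m-1}$.

Let $h$ be the sum of these remainders, weighted by the $a_i$. Since $2|a|\epsilon^{2m-1}\le\epsilon^{2m}+a^2\epsilon^{2m-2}$, inequality (6) gives the bound on $h$.

Let $F$ collect the large neurons, the output bias and the weighted Taylor polynomials. The polynomials have bounded degree, so their sum is a combination of boundedly many ridge polynomials. The bound on $F$ follows from (6) and $\gamma\eta\le2$.

It remains to treat the last term of (7), which is zero if $s=s(\tau)$ is infinite. Since $u$ changes sign, $u=\|w\|(v^\top x-t)$ with $|t|<R$. Put
$$\psi(y)=\frac{(\sigma_\tau^+-\sigma_\tau^-)(\|w\|(y-t))}{C\epsilon^s},\qquad\alpha=Ca\epsilon^s,$$
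with $C$ large enough that $|\psi|\le1$ for $|y|<2R$. For $r=r(\tau)$ and $q=2r/(s+1)\in(0,2)$,
$$(|a|\epsilon^s)^q=(a^2\epsilon^{2r-2})^{q/2}(\epsilon^{2r})^{1-q/2}\le a^2\epsilon^{2r-2}+\epsilon^{2r}.$$
Together with (6), this proves (3). ∎

## B Facts about variation spaces

**(V1)** A function of the form (4) has locally bounded weak derivatives up to order $s$. Its convolution with a finite, compactly supported measure is again of the form (4). Both facts follow directly from the formula.

**(V2)** Let $\psi$ be bounded and holomorphic on $|y|<2R$, with a zero of order at least $s$ at $t\in[-R,R]$. For real $y\le R$, Taylor's formula gives
$$\psi(\max\{y,t\})=\frac{\psi^{(s)}(t)}{s!}(y-t)_+^s+\frac1{s!}\int_t^R\psi^{(s+1)}(b)(y-b)_+^s\,\mathrm db .$$
Hence $\psi(\max\{v^\top x,t\})\in\mathcal V_s(K_R)$. Its measure is supported in $\mathbb S^{d-1}\times[-R,R]$ and, by Cauchy's estimates, has mass at most $C\sup|\psi|$.

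**(V3)** Every function that is smooth near $K_R$ belongs to $\mathcal V_s(K_R)$. To see this, multiply it by a cutoff and write it as a Fourier integral. Expand each wave $e^{\mathrm i\|\xi\|y}$, where $y=\xi^\top x/\|\xi\|$, by Taylor's formula of order $s$ at $-R$. The polynomial part is a combination of the functions $(y-b)_+^s$ for $s+1$ fixed values $b\le-R$. Thus the wave has a representation of mass at most $C(1+\|\xi\|)^{s+1}$ on a fixed compact set. These masses are integrable against the rapidly decaying Fourier transform.

By (V3), the functions $(v^\top x-t)_+^s$ span a dense subspace of $C(K_R)$.

## C Proof of Proposition 1

### C.1 Splitting neurons

In this appendix, norms of functions are supremum norms on $K_R$. At a breakpoint, $|\sigma'|$ means the larger of the two one-sided values. Define the *cost* of a network as
$$\sum_i\|\sigma(z_i)\|^2+\sum_i a_i^2\|\sigma'(z_i)\|^2. \tag{8}$$
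Both sums are upper semicontinuous in the parameters. Wherever the gradient exists, $\|\nabla_\theta f(x)\|^2\le1+(1+R^2)\cdot\text{cost}$ on $K_R$.

Let $\mathcal E(f)$ be the infimum of $\liminf\text{cost}$ over sequences of networks that converge uniformly to $f$. This functional is subadditive and lower semicontinuous, and $\mathcal E(tf)\le\max\{1,t^2\}\mathcal E(f)$. Hence $\{\mathcal E=0\}$ is a closed subspace of $C(K_R)$. It is contained in the closed subspace $\mathcal Q$ of uniform limits of networks for which the first sum in (8) tends to zero.

**Lemma 3.** *Let $f$ be a uniform limit of networks of a fixed width, along which every $\|\sigma(z_i)\|$ tends to zero. Then $f\in\mathcal Q$ and*
$$\mathcal E(f)\le2\limsup\sum_i|a_i|\,\|\sigma(z_i)\|\,\|\sigma'(z_i)\|.$$

*Proof.* The first claim is immediate. For the second, delete the neurons with $\|\sigma(z)\|=0$. Replace every other neuron by $N=\lfloor|a|\|\sigma'(z)\|/\|\sigma(z)\|\rfloor+1$ copies with output weight $a/N$. The function is unchanged, and the copies cost
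$$N\|\sigma(z)\|^2+\frac{a^2\|\sigma'(z)\|^2}N\le2|a|\,\|\sigma(z)\|\,\|\sigma'(z)\|+\|\sigma(z)\|^2.\qquad∎$$

### C.2 Neurons near a zero

Let $\tau\in Z$ have $s=s(\tau)<\infty$, and put $r=r(\tau)$. Let $y=v^\top x-t$, and choose $L$ with $|y|\le L$ on $K_R$. Consider the network
$$\epsilon^{-s}\sum_{i=0}^{s+1}(-1)^i\binom{s+1}{i}\,\sigma\big(\tau+\epsilon(y-iL)\big).$$
Decompose each term as in (7). The $(s+1)$st difference of the analytic branch $\sigma_\tau^-$ is $O(\epsilon^{s+1})$. The second term of (7) is present only for $i=0$, where it equals $\kappa\epsilon^sy_+^s+O(\epsilon^{s+1})$ with $\kappa\neq0$. So the network converges uniformly to $\kappa y_+^s$ as $\epsilon\to0$.

Its neurons satisfy $\|\sigma(z)\|=O(\epsilon^r)$ and $\|\sigma'(z)\|=O(\epsilon^{r-1})$. The sum in Lemma 3 is therefore $O(\epsilon^{2r-1-s})$. This has three consequences.

- In all cases $y_+^s\in\mathcal Q$, so $\mathcal Q=C(K_R)$ by App. B.
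- If $q(\tau)>1$, then $s<2r-1$ and $\mathcal E(y_+^s)=0$. Hence $\mathcal E$ vanishes on all of $C(K_R)$.
- If $q(\tau)=1$, then $\mathcal E(\alpha y_+^s)\le C|\alpha|$ for all $\alpha$, uniformly over unit $v$ and bounded $t$. A function (4) is a uniform limit of finite sums of such terms with $\sum|\alpha|\le\|\nu\|$. Hence $\mathcal E$ is finite on $\mathcal V_s(K_R)$.

### C.3 Neurons in a vanishing tail

Replacing $\sigma(t)$ by $\pm\sigma(\pm t)$, we may assume that near $+\infty$ the activation is positive, convex and decreasing to zero. For large $j$ choose $t_j$ with $|\sigma'(t_j)|=2^{-j}$, and set
$$\ell_j=t_{j+1}-t_j,\qquad m_j=2^{-j}\ell_j,\qquad M_j=\sum_{i\ge j}m_i .$$
Integrating $|\sigma'|$ gives $M_j/2\le\sigma(t_j)\le M_j$, so $M_j\to0$. Since $M_{j+1}/M_j=1-m_j/M_j$, the series $\sum_jm_j/M_j$ diverges. Thus $M_J/m_J\le J^2$ for infinitely many $J$.

For each such $J$, choose $j\ge J$ maximizing $m_j$. This yields arbitrarily large $j$ with
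$$\ell_{j+1}\le2\ell_j\qquad\text{and}\qquad M_j/m_j\le j^2 .$$
For these $j$ define
$$\varphi_j(y)=\frac{\sigma(t_j)-\sigma(t_j+\ell_jy)}{m_j},\qquad y\ge0 .$$
The derivative $\varphi_j'$ lies in $[0,1]$. It is at least $1/2$ on $[0,1]$ and at most $1/4$ on $[3,\infty)$. A subsequence therefore converges locally uniformly to a function $\varphi$ that is Lipschitz on $[0,\infty)$ and not affine. In particular, $\varphi$ is not a polynomial.

Let $z$ be affine and nonnegative on $K_R$. Then $\varphi_j(z)$ is a network with one neuron, whose output is at most $M_j$. The product in Lemma 3 is at most $2^{-j}M_j/m_j\to0$. Hence $\mathcal E(\varphi(z))=0$.

It follows that, for $\phi\in C_c^\infty(0,\infty)$ and all small $w$, the closed subspace $\{\mathcal E=0\}$ contains
$$x\mapsto\int\varphi(w^\top x+y)\phi(y)\,\mathrm dy=\int\varphi(y)\phi(y-w^\top x)\,\mathrm dy .$$
Differentiating at $w=0$ shows that it contains $x^\beta\int\varphi\,\phi^{(|\beta|)}$ for every multi-index $\beta$. Since $\varphi$ is not a polynomial, this integral is nonzero for some $\phi$. So $\mathcal E$ vanishes on all polynomials, and hence on $C(K_R)$. In particular, $\mathcal Q=C(K_R)$.

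### C.4 Fitting the data

**Lemma 4.** *Suppose that $\mathcal Q=C(K_R)$. Let networks $f_k$ converge uniformly to $f$, and let $\varepsilon>0$. They can be modified into solutions for the labels $f(x_j)$ that still converge to $f$, with each sum in (8) increased by at most $\varepsilon$ for large $k$.*

*Proof.* The constants and the neurons with $\|\sigma(z)\|^2<\varepsilon/(2n)$ span a dense subspace of $C(K_R)$. So the evaluation vectors of at most $n$ such neurons, together with the constant vector, span $\mathbb R^n$. This persists under small changes of their biases, so we may assume that they avoid all breakpoints at the inputs. Perturb the biases of $f_k$ in the same way, by amounts small enough that the effect on the function and any increase in (8) tend to zero.

Now add the fixed neurons to $f_k$ and adjust the output bias, so as to cancel the residuals at the inputs. The residuals tend to zero, so the added coefficients can be chosen to tend to zero as well. ∎

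By Lemmas 1 and 4, $f$ is a uniform limit of stable solutions whenever
$$\eta\big(1+(1+R^2)\mathcal E(f)\big)<2 .$$
If $q(\sigma)>1$, then $\mathcal E(f)=0$ by C.2 or C.3. If $q(\sigma)=1$ and $f\in\mathcal V_{s_*}(K_R)$, then $\mathcal E(f)<\infty$ by C.2. Since $\mathcal E$ does not depend on the data, the proposition follows. ∎

*Remark.* At these solutions $\Phi$ has rank $n$, and the eigenvalues of $\frac\eta n\Phi^\top\Phi$ lie in $(0,2)$. In a small neighborhood, an actual GD step therefore contracts the residual vector by a fixed factor, and its length is at most a constant times the residual norm. So from any sufficiently close initialization, GD stays in the neighborhood and converges to a global minimum.

## D Proof of Proposition 2

If $q(\sigma)<1$, we set $s_*=\infty$.

### D.1 Passing to the limit

**Lemma 5.** *On $K_R$ we can write $f=F+h+G+D$, where:*

- *$F$ is continuous. There are an integer $M\ge1$ and pairwise non-parallel unit vectors $e_1,\dots,e_N$ such that, as distributions in the interior of $K_R$,*
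$$\partial_{u_1}^M\cdots\partial_{u_N}^MF=0\quad\text{whenever }u_l\perp e_l\text{ for all }l. \tag{9}$$
- *$h$ is holomorphic on the complex ball $\|x\|<2R$.*
- *$G\in\mathcal V_{s_*}(K_R)$ if $q(\sigma)=1$, and $G=0$ otherwise.*
- *$D=\sum_i\psi_i(\max\{v_i^\top x,t_i\})$ is a countable sum with $|t_i|<R$. The $\psi_i$ are nonzero holomorphic functions on $|t|<2R$, with summable suprema and $\psi_i(t_i)=0$. The hyperplanes $H_i=\{v_i^\top x=t_i\}$ are distinct, and no $v_i$ is parallel to any $e_l$.*

*Proof.* Apply Thm. 1 to the approximating solutions, and write $f_k=F_k+h_k+G_k+D_k$. Here $G_k$ collects the kinks with $q(\tau_i)=1$, and $D_k$ those with $q(\tau_i)<1$. We pass to subsequences repeatedly.

By Montel's theorem, $h_k$ converges uniformly on $K_R$ to a holomorphic $h$. By (V2), the $G_k$ have representations (4) with $s=s_*$, by measures of bounded mass on a fixed compact set. Weak-$*$ compactness and equicontinuity give a uniform limit $G$ of the same form.

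The amplitudes in $D_k$ are uniformly bounded. Hence $\sum_i|\alpha_i|^{q'}$ is uniformly bounded, where $q'<1$ is the largest exponent that occurs in the $D_k$. Sort them by decreasing magnitude and pad with zeros. Then $|\alpha_i|\le C'i^{-1/q'}$, which is summable and independent of $k$. By a diagonal argument and Montel's theorem, $(\alpha_i,v_i,t_i,\psi_i)$ converges for each $i$. The common summable bound shows that $D_k$ converges uniformly to the series of the limits. We absorb $\alpha_i$ into $\psi_i$.

Consequently, $F_k$ converges in $L^1$ to the continuous function $F=f-h-G-D$. Each $F_k$ is a sum of a fixed number $M$ of ridge functions, and we may assume that their directions converge. Let $e_1,\dots,e_N$ be the distinct limits up to sign, and let $u_l\perp e_l$. For each ridge function whose direction tends to $\pm e_l$, differentiate along the projection of $u_l$ orthogonal to that direction. The product of these $M$ derivatives annihilates $F_k$. Its limit is a factor of the operator in (9), which proves (9).

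It remains to normalize $D$. Terms with $v_i$ parallel to some $e_l$ are moved into $F$, which preserves (9). Terms with $|t_i|=R$ are zero or analytic on $K_R$, and are moved into $h$. Terms with a common hyperplane are merged. To reverse the orientation of a term, we use $\psi(\min\{y,t\})=\psi(y)-\psi(\max\{y,t\})$ and move $\psi(y)$ into $h$. Summability justifies all these operations. Finally, we delete the zero terms. ∎

### D.2 Compact support removes the kinks

**Lemma 6.** *Every $\psi_i$ vanishes to order at least $s_*$ at $t_i$. In particular, $D=0$ if $q(\sigma)<1$.*

*Proof.* Suppose that the least order is $m<s_*$, and that it is attained at $i=1$. Since $d\ge2$ and $|t_1|<R$, the hyperplane $H_1$ contains a point $x_0$ with $\rho<\|x_0\|<R$. The function $f$ vanishes near $x_0$.

As $v_1$ is not parallel to $e_l$, we can choose $u_l\perp e_l$ with $u_l^\top v_1>0$. Let $T_y$ denote translation by $y$, and put
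$$\Delta=\prod_{l}(T_{\varepsilon u_l}-I)^M .$$
This is the operator in (9) followed by a convolution with small support. For small $\varepsilon>0$ we thus have $\Delta F=\Delta f=0$ near $x_0$, and so
$$\Delta\,\partial_{v_1}^{m+1}(h+G+D)=0\quad\text{near }x_0. \tag{10}$$

Since $m+1\le s_*$, (V1) shows that $\partial_{v_1}^{m+1}(h+G)$ is a locally bounded function. The distribution $\partial_{v_1}^{m+1}D$ is a bounded function plus the measure
$$\sum_i(v_1^\top v_i)^{m+1}\,\psi_i^{(m)}(t_i)\,\mu_{H_i},$$
where $\mu_H$ is surface measure on $H$. The coefficients are summable by Cauchy's estimates.

Now $\Delta$ equals $\pm I$ plus a finite combination of translations $T_{\varepsilon y}$ with $y^\top v_1>0$. For all but countably many $\varepsilon$, none of these translations carries any $H_i$ onto $H_1$. Surface measures on distinct hyperplanes are mutually singular. For such $\varepsilon$, the restriction to $H_1$ of the measure in (10) is therefore $\pm\psi_1^{(m)}(t_1)\mu_{H_1}\ne0$. This is a contradiction. ∎

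### D.3 The case $q<1$

Here $f=F+h$. Let $P(\partial)$ be the operator in (9), for some nonzero vectors $u_l$. Then $P(\partial)f=P(\partial)h$ is analytic in the interior of $K_R$ and vanishes outside $K_\rho$. Hence $P(\partial)f=0$ on all of $\mathbb R^d$. Taking Fourier transforms gives $P(\mathrm i\xi)\hat f(\xi)=0$. Since $P$ is a nonzero polynomial, $\hat f=0$ almost everywhere, and so $f=0$.

### D.4 The case $q=1$

By Lemma 6, (V2) and (V3), both $D$ and $h$ lie in $\mathcal V_{s_*}(K_R)$. Absorbing them into $G$, we have $f=F+G$. We will express $F$, up to a smooth function, through its values outside the support of $f$.

Choose unit vectors $u_l\perp e_l$ with $u_l^\top e_m\ne0$ for all $m\ne l$. Any interval supports a smooth $\phi$ with $\int\phi=1$ and $\int t^j\phi(t)\,\mathrm dt=0$ for $1\le j<M$. Consider the operator
$$g\mapsto\int g(\cdot+tu_l)\,\phi(t)\,\mathrm dt .$$
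Denote it by $A_l$ when $\phi$ is supported in $[0,\rho/(4N)]$, and by $A_l'$ when $\phi$ is supported in $[9\rho/4,5\rho/2]$. By Taylor's formula, each of $I-A_l$ and $I-A_l'$ equals $\partial_{u_l}^M$ followed by a convolution along $u_l$. That convolution involves only shifts between $0$ and the right endpoint of the interval.

Let $U$ be the open ball of radius $5\rho/4$. From (9) we get, on $U$,
$$\prod_m(I-A_m)F=0,\qquad (I-A_l')\prod_{m\ne l}(I-A_m)F=0\quad(l=1,\dots,N). \tag{11}$$
All points involved lie in the interior of $K_R$, because $\frac54\rho+\frac52\rho+\frac14\rho=R$.

We claim that every term $H$ in the expansion of (11) that contains at least two averaging operators is smooth on $U$. These operators have distinct indices $l\ne m$. So $H$ has continuous derivatives of all orders along the span of $u_l$ and $u_m$. This span contains a vector $u$ with $u^\top e_i\ne0$ for all $i$.

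For a coordinate vector $b$, choose numbers $c_i$ with $b-c_iu\perp e_i$. Since $H$ also satisfies (9),
$$\prod_i(\partial_b-c_i\partial_u)^MH=0 .$$
This relation is monic of degree $MN$ in $\partial_b$. Using it for each coordinate, we can write any derivative of $H$ as a combination of terms $\partial^\beta\partial_u^jH$ with $|\beta|\le dMN$. Each $\partial_u^jH$ is continuous. Thus all derivatives of $H$ lie in the single Sobolev space $W_{\rm loc}^{-dMN,2}(U)$, which implies that $H$ is smooth.

Write $\equiv$ for equality on $U$ up to a smooth function. By the claim, (11) gives
$$F\equiv\sum_mA_mF\qquad\text{and}\qquad F\equiv A_l'F+\sum_{m\ne l}A_mF .$$
Hence $A_l'F\equiv A_lF$ for each $l$, and $F\equiv\sum_lA_l'F$. On the other hand, $A_l'f=0$ on $U$, since this operator evaluates $f$ only outside $K_\rho$. Therefore
$$f=f-\sum_lA_l'f\equiv G-\sum_lA_l'G .$$
By (V1) and (V3), $f\in\mathcal V_{s_*}(K_\rho)$. ∎

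## E Proof of Corollary 1

We use two known results for $d\ge2$. First, a polynomial of degree $m$ is a sum of $O(m^{d-1})$ ridge polynomials (Pinkus, 1999, Sec. 4). Second, for every $N$, some function in the unit ball of $W^{\ell,2}(K_R)$ is at $L^2$ distance at least $cN^{-\ell/(d-1)}$ from all sums of $N$ continuous ridge functions (Maiorov, 1999).

When $q(\sigma)=0$, Thm. 1 writes every stable solution as $F+h$. By Cauchy's estimates along complex lines, the Taylor polynomial of $h$ of degree $m$ has error at most $\Lambda2^{-m}$ on $K_R$. Take $m=\lceil\Lambda^{1/(d-1)}\rceil$. Then every stable solution is within $\Lambda2^{-m}=o(\Lambda^{-\ell/(d-1)})$ of a sum of $O(\Lambda)$ ridge functions. The corollary follows from Maiorov's bound and $\Lambda=C/(\gamma\eta)$. ∎

## F Proof of Proposition 3

Let $K_R$ contain the inputs and the ball of approximation. Let $\tau$ be the given zero, which belongs to $Z$.

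**Step 1: $\mathcal Q=C(K_R)$.** If $s(\tau)<\infty$, this was shown in C.2. Otherwise $\sigma$ is analytic and non-polynomial near $\tau$. For each multi-index $\beta$ there are then points $b$ arbitrarily close to $\tau$ with $\sigma^{(|\beta|)}(b)\ne0$. Finite differences of $\sigma(w^\top x+b)$ at $w=0$ approximate $x^\beta$ with a number of neurons that depends only on $\beta$, and with arbitrarily small outputs. So $\mathcal Q$ contains all polynomials.

**Step 2: a flat outer function.** There are a non-breakpoint $b$ and $t_1>0$ such that
$$\Psi(t)=\sigma(b+t)+\sigma(b-t)-2\sigma(b)$$
is monotone and nonconstant on $[0,t_1]$. Indeed, take $b$ with $\sigma''(b)\neq0$ or, if $\sigma$ is piecewise linear, take $b$ just to the left of a corner. Note that $\Psi(0)=\Psi'(0)=0$.

**Step 3: the approximants.** Fix a solution $f_0$ with two hidden layers. One exists, because a single first-layer neuron can take distinct values at the inputs, and the second layer can then interpolate by the univariate case of Step 1 and Lemma 4. Let $g_\pm$ be the positive and negative parts of $f-f_0$. They vanish at the inputs.

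Multiply $\Psi$ by a constant so that it is nondecreasing on $[0,t_1]$ and $\Psi(t_1)\ge\|f-f_0\|$. Given $\varepsilon>0$, let $\omega$ be the continuous inverse of $\Psi(t)+\varepsilon t/t_1$ on $[0,t_1]$. Then $\omega(0)=0$ and $\|\Psi(\omega(g_\pm))-g_\pm\|\le\varepsilon$.

By Step 1 and Lemma 4, there are shallow networks $F_\pm$ arbitrarily close to $\omega(g_\pm)$ that vanish at the inputs, avoid the breakpoints there, and satisfy $\sum_i\|\sigma(z_i)\|^2\le1$. For close enough approximations,
$$f_0+\Psi(F_+)-\Psi(F_-)$$
is a solution with two hidden layers that lies within $3\varepsilon$ of $f$.

**Step 4: stability.** At each input, the output weights and the second-layer pre-activations do not depend on $\varepsilon$, and the vector of first-layer outputs has bounded norm. So the gradient with respect to the last two layers is bounded independently of $\varepsilon$. The gradient with respect to the first-layer parameters of $f_0$ is fixed. The gradient with respect to those of $F_\pm$ is zero, because $\Psi'(0)=0$. By Lemma 1, a single step size makes all these solutions stable. ∎
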